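# Online Parallel Scheduling of Tasks of Arbitrary Costs: Speedup Thresholds under Crashes and Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks with costs in $[1,\rho]$ arrive over time at $n$ processors that an adversary crashes and restarts. We ask how much speedup a deterministic online algorithm needs to keep up with the offline optimum. Fernández Anta, Georgiou, Kowalski and Zavou answered this for two task costs. For arbitrary costs, their algorithm needs speedup $\rho$ to be 1-competitive in the number of pending tasks. We determine the required speedup up to an additive constant, for every $n$. It is $d-\frac12\ln d+O(1)$, where $d$ is the least integer with $d!\ge\rho$, so it grows as $\ln\rho/\ln\ln\rho$. We also show that the threshold for a finite competitive ratio is $4-\Theta(1/\log^2\rho)$. A speedup of this form, strictly below 4, gives pending-cost ratio 1 for every finite set of costs and $1+\varepsilon$ for arbitrary costs, on any number of processors.

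## 1 Introduction

**Motivation.** A processor that may crash at any moment faces a dilemma. A long task may be lost just before it ends, but running short tasks may use up the only periods in which long ones could have been completed. Fernández Anta, Georgiou, Kowalski and Zavou [4] studied how much extra speed resolves this dilemma. With $\rho=c_{max}/c_{min}$, they proved that no deterministic algorithm is competitive if
$$s<\min\{\rho,\,1+\gamma/\rho\},\qquad \gamma=\max\{\lceil(\rho-s)/(s-1)\rceil,0\}.$$
This threshold never exceeds 2, and they matched it for two task costs. For arbitrary costs, their 1-pending-task competitive algorithm needs $s\ge\rho$. To our knowledge, that requirement has not been lowered since.

**Contributions.** We treat arbitrary costs in the model of [4]. All bounds concern deterministic algorithms and hold for every number $n$ of processors. Let
$$h_1=2,\qquad h_{u+1}=h_u+1-1/h_u,\qquad \Pi_M=h_1h_2\cdots h_M,\qquad \Pi_0=1. \tag{1}$$

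**Table 1.** Summary of results. Here $\Pi_{M-1}\le\rho\le\Pi_M$, $m$ is a positive integer, and $o(1)$ refers to $\rho\to\infty$.

| Condition | Task costs | Task ratio | Cost ratio | Algorithm |
|---|---|---|---|---|
| $s<h_M-1$ | Arbitrary | not 1 | | Any |
| $s\ge h_M+6$ | Arbitrary | 1 | | Cascade |
| $s>k$ | $k$ values | 1 | 1 | Rounds |
| $s\le m$ | Arbitrary | $\ge\frac{\rho^{1/m}-1}{m+1}$ | | Any |
| $s>m+8$ | Arbitrary | $2\rho^{1/m}$ | | $m$-Block |
| $s<4-\frac{4\pi^2+o(1)}{\log_2^2\rho}$ | Arbitrary | $\infty$ | $\infty$ | Any |
| $s>4-\frac{\pi^2-o(1)}{\log_2^2\rho}$ | Finite set | $\rho$ | 1 | Ladder |
| $s>4-\frac{\pi^2-o(1)}{\log_2^2\rho}$ | Arbitrary | $\rho$ | $1+\varepsilon$ | Ladder |

*The threshold for pending tasks:* Our main result (Theorems 1 and 5) places the threshold for 1-pending-task competitiveness in $[h_M-1,\,h_M+6]$. For example, when $\rho=10^6$, speedup 14.6 suffices and 7.6 does not, whereas [4] uses $10^6$. Over all sets of $k$ costs, the worst-case threshold is exactly $k$ (Theorem 1 and Corollary 1).

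*Trading speedup for ratio:* At a large constant speedup $s$, the best pending-task ratio grows as $\rho^{1/(s\pm O(1))}$ (Theorems 2 and 6).

*The threshold for competitiveness:* For every $\rho$, some speedup below 4 gives 1-pending-cost competitiveness for every finite set of costs (Theorem 7). Speedup 4 was previously known to suffice on one processor [2]. Our saving below 4 is optimal up to a factor $4+o(1)$, even if any finite ratio is acceptable (Theorem 3).

**Task Scheduling.** All our algorithms use one procedure. A processor looks at which costs have many pending tasks, and then runs a fixed sequence of tasks of those costs. Theorem 4 reduces the analysis to a static property of these sequences. Arrivals, crashes and parallelism are therefore handled only once, and no central scheduler is needed.

**Related Work.** The closest work after [4] is that of Böhm, Jeż, Sgall and Veselý [2] on a single jammed channel, which corresponds to one processor. For finitely many costs, their algorithm PrudentGreedy is 1-competitive in cost at speedup 4, and they show that ratio 1 needs speedup at least $(3+\sqrt5)/2$. They also give a counterexample to the claim in [4] that algorithm LAF is 1-competitive at speedup $7/2$.

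Jurdziński, Kowalski and Loryś [7] obtain ratio 1 in cost at speedup 2 for divisible costs. Kowalski, Wong and Zavou [8] treat two costs on one machine, and [5] analyzes four standard policies on one machine. For parallel processors, Zavou and Fernández Anta [9] obtain ratio 1 in completed load at speedup $1+\rho$.

We reuse several ideas. Avoiding redundant work by giving processors different ranks comes from [4], which builds on Georgiou and Kowalski [6]. Letting the next task grow with the work already done is the principle of LAF and PrudentGreedy. Section 6 compares the work done above each cost, as in the local analysis of [2]. Theorem 3 combines the re-injecting adversary of [4] with the classical recurrence for online bidding (see [3]). The proof of Theorem 4 is a form of dual fitting (see [1]).

## 2 Model and Definitions

**Computing Setting.** We use the model of [4]. Processors $1,\dots,n$ share a repository of pending tasks. The operation *inject* adds a task, *get* returns the pending tasks, and *inform* reports a completed task and removes it. A get on an empty repository blocks until the next injection. Otherwise operations take no time. Simultaneous operations are ordered as informs, then injects, then gets.

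**Tasks.** Each task has an identifier, an arrival time and a cost. We scale time so that costs lie in $[1,\rho]$. A task of cost $c$ takes time $c/s$ for the online algorithm, where $s\ge1$, and time $c$ for an offline algorithm. Interrupted work is lost. A task that ends exactly at a crash counts as completed.

**Adversary.** An adversarial pattern specifies injections, crashes and restarts, with finitely many in any bounded interval. A restarted processor knows only its identifier, the algorithm and its parameters. Our algorithms never idle while tasks are pending and never abandon a task. Our lower bounds hold even for algorithms that idle, abandon tasks or keep their memory through crashes.

**Efficiency Measures.** Let $\mathcal T_t$ and $\mathcal C_t$ be the number and the total cost of the tasks pending at time $t$. An algorithm ALG is *$x$-pending-task competitive* if
$$\mathcal T_t(\mathrm{ALG})\le x\,\mathcal T_t(\mathrm{OFF})+\Delta$$
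for every pattern, time $t$ and offline schedule OFF. Pending-cost competitiveness is defined in the same way with $\mathcal C_t$. The constant $\Delta$ may depend on $n$, $s$ and the set of allowed costs, but not on the pattern. A finite ratio in one measure implies a finite ratio in the other, and we then call ALG *competitive*.

With all costs in $[1,\rho]$ allowed, let $s_T(\rho)$ be the infimum of the speedups that admit a 1-pending-task competitive algorithm. Let $s_C(\rho)$ be the infimum of those that admit a competitive algorithm. We omit $n$ from the notation.

## 3 Conditions on Non-Competitiveness

In this section only processor 1 is ever alive.

Fix $M\ge1$, and put $g_j=h_{M+1-j}$ for $1\le j\le M$. Let $l_1=1$ and $l_{j+1}=g_jl_j$. Then $g_1>\dots>g_M=2$ and $l_{M+1}=\Pi_M$. Induction on $j$ using (1) gives the following identity.

**Property 1.** For $1\le j\le M$, we have $\;g_j+\sum_{i\le j}(1-1/g_i)=h_{M+1}$.

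**Theorem 1.**
(a) *If $\rho\ge\Pi_M$ and $s<h_{M+1}-1$, no deterministic algorithm is 1-pending-task competitive for the costs $l_1,\dots,l_{M+1}\in[1,\rho]$.*

(b) *If $s<k$ for an integer $k$, there is a set of $k$ costs for which no deterministic algorithm is 1-pending-task competitive.*

Both parts follow from one lemma. Its proof shows that an algorithm that keeps up in the total number of tasks must also keep up in the number of tasks above each cost.

**Lemma 1.** *Let $0=c_0<c_1<\dots<c_k$ and $A_i=\sum_{j=1}^i(1-c_{j-1}/c_j)$. Suppose that*
$$s<A_k\qquad\text{and}\qquad s<A_i+c_{i+1}/c_i-1\quad(1\le i<k).$$
*Then no deterministic algorithm is 1-pending-task competitive for the costs $c_1,\dots,c_k$.*

*Proof.* Suppose ALG is 1-pending-task competitive. A *history* is a finite pattern that ends with the processor crashed. For a history and an offline schedule OFF, let $D_i(\mathrm{OFF})$ be the number of tasks of cost at least $c_i$ pending at the end for ALG, minus the same number for OFF. Injections do not change $D_i$.

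We prove by induction that each $D_i$ is bounded above, uniformly over histories and schedules. For $D_1$ this is the assumption on ALG. Suppose it holds for $D_1,\dots,D_i$, where $i<k$. By hypothesis,
$$\delta=c_{i+1}-c_i-\max\{0,s-A_i\}\,c_i>0.$$
Fix $0<\eta<\min\{c_{i+1}/s,\ \delta/(2A_i)\}$.

Take any history and any schedule OFF, and extend the history by phases. Each phase begins by injecting $\lceil c_i/c_j\rceil$ tasks of cost $c_j$ for every $j<i$ and restarting the processor. The adversary simulates ALG with no further events and distinguishes two cases.

- **Scenario 1.** ALG would complete no task of cost at least $c_{i+1}$ within time $c_i$. The processor is crashed after time $c_i$.
- **Scenario 2.** ALG would first complete such a task after time $T\le c_i$. The processor is crashed after time $L=T-\eta>0$.

Thus ALG completes no task of cost at least $c_{i+1}$ in the extension.

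We claim that Scenario 1 occurs infinitely often. For $j\le i$, let $\mathrm{OFF}_j$ continue OFF by completing $\lfloor L/c_j\rfloor$ tasks of cost $c_j$ in each Scenario 2 phase, and nothing else. Enough tasks are available, since this number is zero for $j=i$. The quantity
$$\Psi=\sum_{j\le i}(c_j-c_{j-1})\,D_j(\mathrm{OFF}_j)$$
is bounded above by the induction hypothesis. When ALG completes a task of cost $c\le c_i$, $\Psi$ falls by $c$. In a Scenario 2 phase ALG completes total cost at most $sT-c_{i+1}$, so $\Psi$ grows by at least
$$\sum_{j\le i}(c_j-c_{j-1})\Big(\frac{L}{c_j}-1\Big)-sT+c_{i+1}
=c_{i+1}-c_i-(s-A_i)T-A_i\eta\ \ge\ \frac\delta2 .$$
If Scenario 1 occurred only finitely often, $\Psi$ would be unbounded. This proves the claim.

Now continue OFF differently, by completing one of its pending $c_i$-tasks in each Scenario 1 phase. No such tasks are injected in the extension, so after finitely many phases it has none left. At that point $D_i$ is at least the value that $D_{i+1}(\mathrm{OFF})$ had in the original history. Hence the bound on $D_i$ also bounds $D_{i+1}$, and the induction is complete.

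Finally, consider a history that injects $\lfloor L/c_j\rfloor$ tasks of each cost $c_j$ and then keeps the processor alive for time $L$. Let $\mathrm{OFF}_j$ complete all the $c_j$-tasks. Then
$$\sum_{j\le k}(c_j-c_{j-1})D_j(\mathrm{OFF}_j)\ge(A_k-s)L-c_k .$$
The right side is unbounded in $L$, a contradiction. ∎

**Proof of Theorem 1.** For (a), take $c_j=l_j$ and $k=M+1$. Then $A_i=1+\sum_{j<i}(1-1/g_j)$. Property 1 gives $A_i+g_i-1=h_{M+1}-1+1/g_i$ for $i\le M$, and $A_{M+1}=h_{M+1}-1$. So Lemma 1 applies.

For (b), take $c_j=g^{j-1}$. Then $A_k=k-(k-1)/g$ and $A_i+g-1\ge g$. Both exceed $s$ when $g$ is large. ∎

At smaller speedups the ratio becomes large, and then infinite. The next two theorems are proved in Appendix A.

**Theorem 2.** *Let $m\ge s$ be an integer. For arbitrary costs in $[1,\rho]$, no deterministic algorithm has pending-task ratio below $(\rho^{1/m}-1)/(m+1)$.*

**Theorem 3.** *Let $m\ge1$ be an integer and $\psi=\pi/(m+3)$. If $s<4\cos^2\psi$ and $\rho>(2\cos\psi)^{m+1}$, there is a finite set of costs in $[1,\rho]$ for which no deterministic algorithm is competitive.*

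Taking $m=6$ shows that speedup $7/2$ does not suffice for any deterministic algorithm once $\rho\ge83$.

## 4 Algorithm Rounds

We divide the tasks into finitely many *classes*. A class is named by a nominal cost $c\in[1,\rho]$, and its tasks have costs in $[c,\lambda c]$, where $1\le\lambda\le2$. Let $K$ be the set of classes. For a finite set of costs, we take $K$ to be that set and $\lambda=1$. For arbitrary costs, we round down to powers of some $\lambda>1$, which can be as close to 1 as we wish.

For a finite multiset $X$ of classes, $\operatorname{vol}(X)$ is the sum of its elements. A *weight* is a function $y:K\to\mathbb R_{\ge0}$. We write $y(X)$ for the total weight of $X$, and $\|y\|=\sum_{c\in K}y(c)$.

A *plan* over $B\subseteq K$ is an infinite sequence $P$ of elements of $B$. Its longest prefix of volume at most $W$ is denoted $P[W]$. The plan *$\sigma$-dominates under $y$* if
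$$y(P[\sigma L])\ge y(X)\quad\text{for all $L\ge0$ and all multisets $X$ over $K$ with }\operatorname{vol}(X)\le L .$$

**Definition 1.** For $\sigma\ge1$, a *$\sigma$-scheme* consists of a plan $P_B$ over each nonempty $B\subseteq K$, and a set $Y$ of weights containing 0. For every $y\in Y$ and every nonempty $B$, there must be some $y'\in Y$ such that

1. $y'\le y$, with equality on $B$, and
2. $P_B$ $\sigma$-dominates under $y'$.

We call $y'$ a *reduction of $y$ to $B$*. The reduction to the empty set is 0.

**Observation 1.** Let $Z(L)$, for $L\ge0$, be multisets over $B$ that grow with $L$ and satisfy $\operatorname{vol}(Z(L))\le\sigma L$. Then some plan has $Z(L)\subseteq P[\sigma L]$ for all $L$. To obtain it, list the elements in order of appearance, and continue arbitrarily if the list is finite.

Given a $\sigma$-scheme and a speedup $s>\lambda\sigma$, put
$$H=\frac{\rho}{1-\lambda\sigma/s},\qquad \theta=3n^2+1+n(sH+1).$$
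A class is *heavy* when at least $\theta$ of its tasks are pending. The pending tasks of each class are ranked from 1 by arrival time, with ties broken by identifier.

> **Algorithm Rounds (for processor $p$)**
>
> **Repeat** the following *round*, beginning here after every restart:
> 1. **Get** the pending tasks, and let $B$ be the set of heavy classes.
> 2. **If** $B=\emptyset$, perform the task of rank 1 in some nonempty class, and **inform**.
> 3. **Otherwise**, for each entry $a$ of $P_B[\sigma H]$ in order: **get** the pending tasks (the first entry reuses step 1), perform the task of rank $3np+1$ in class $a$, and **inform**.

A round starts when its first get returns. It is *planned* if $B\neq\emptyset$. A planned round has at least one task, because $H\ge\rho$, and it lasts at most $\lambda\sigma H/s=H-\rho$. Every round lasts at most $H$. The following lemma is proved in Appendix B.

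**Lemma 2.** *In a planned round the requested rank always exists, and every report removes a task that is still pending.*

**Theorem 4.** *Run Rounds with a $\sigma$-scheme and $s>\lambda\sigma$. Let $Q$ and $Q^{\mathrm{OFF}}$ be the multisets of classes pending at time $t$ for Rounds and for an offline schedule OFF. Then for every $v\in Y$,*
$$v(Q)\le v(Q^{\mathrm{OFF}})+\big(\theta+n(H+1)\big)\|v\| .$$

*Proof.* Number the repository operations of the online execution up to time $t$ as $1,\dots,E$. A blocking get is counted when it returns. Let $Q_e$ be the pending multiset after operation $e$, so that $Q_0=\emptyset$ and $Q_E=Q$.

Define weights backwards in time. Put $y_{E+1}=v$, and let $y_e$ be a reduction of $y_{e+1}$ to the set of classes that are heavy in $Q_e$. Then $y_1\le\dots\le y_{E+1}$. Moreover, $y_{e+1}-y_e$ vanishes on every class that has at least $\theta$ tasks in $Q_e$.

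A task of class $c$ injected by operation $e$ has *price* $y_e(c)$. Let $I$ be the sum of all prices. Let $R$ be the sum of $y_e(c)$ over all operations $e$ that remove a task, where $c$ is the class of that task. Telescoping gives
$$v(Q)=\sum_{e=1}^E(y_{e+1}-y_e)(Q_e)+\sum_{e=1}^E\big(y_e(Q_e)-y_e(Q_{e-1})\big)\le\theta\|v\|+I-R. \tag{2}$$

We now bound $I$. The tasks pending for OFF at time $t$ have total price at most $v(Q^{\mathrm{OFF}})$. For each other task, fix an execution by OFF that succeeds by time $t$. Say it starts at time $u$ on processor $p$. In the online execution, after all operations at time $u$, processor $p$ is either blocked or in a round. If it is blocked, the repository is empty and the current weight is 0, so the price of the task is 0. Otherwise we charge the task to that round.

Consider a round of $p$ that starts with operation $e$, and let $X$ be the multiset of classes charged to it. Let $e^+$ be the first operation of the next round of $p$, or $E+1$ if there is none by time $t$. Every charged task was injected before $e^+$. There are at most $H+1$ such tasks, because OFF starts them at least one time unit apart. Their total price is therefore at most
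$$y_{e^+}(X)\le y_e(X)+(H+1)\|y_{e^+}-y_e\|. \tag{3}$$

We claim that $y_e(X)$ is at most the contribution of this round to $R$. If the round is not planned, then $y_e=0$. If it is planned with set $B$, there are two cases.

- The round runs to its end by time $t$. Then it reports $P_B[\sigma H]$. The charged tasks all start within a period of length at most $H-\rho$, so $\operatorname{vol}(X)\le H$.
- The round is cut after time $L\le H$, by a crash or by reaching time $t$. Then $\operatorname{vol}(X)\le L$. The round reports at least $P_B[\sigma L]$, which takes time at most $\lambda\sigma L/s\le L$.

In both cases, domination shows that the reported tasks have $y_e$-weight at least $y_e(X)$. By Lemma 2 each report is a removal, and the weights at later operations are at least $y_e$. This proves the claim.

The last term of (3) telescopes over the rounds of each processor. Hence
$$I\le v(Q^{\mathrm{OFF}})+R+n(H+1)\|v\|,$$
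and the theorem follows from (2). ∎

**Corollary 1.** *For any set of $k$ costs and any $s>k$, one algorithm is both 1-pending-task and 1-pending-cost competitive.*

*Proof.* Apply Observation 1 with $Z(L)$ consisting of $\lfloor L/c\rfloor$ copies of each $c\in B$. Let $Y$ contain all weights, and reduce a weight by setting it to zero outside $B$. This is a $k$-scheme. Use Theorem 4 with $v(c)=1$ and with $v(c)=c$. ∎

## 5 Algorithm Cascade

Suppose $\rho\le\Pi_M$, and take $g_j$ and $l_j$ from Section 3. Split the cost range into *groups* $G_j=[l_j,l_{j+1})$ for $1\le j\le M$, and add the point $l_{M+1}$ to $G_M$.

Cascade serves only the cheapest heavy class of each group. Starting to serve group $j$ needs speed about $g_j$, while each earlier group $i$ continues to need speed about $1-1/g_i$. By Property 1, the total is the same for every $j$.

> **Algorithm Cascade:** Rounds with the following plan $P_B$.
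> 1. Let $b_j=\min(B\cap G_j)$. If $B\cap G_j$ is empty, let $b_j=l_j$ and call $j$ *vacant*. Put $1/b_{M+1}=0$.
> 2. Let $Z(L)$ contain $n_j(L)$ copies of $b_j$ for each $j$, where
> $$n_j(L)=\begin{cases}0&\text{if }L<l_j,\\ 1&\text{if }l_j\le L<b_j,\\ 2+\lfloor L/b_j-L/b_{j+1}\rfloor&\text{if }L\ge b_j.\end{cases}$$
> 3. For vacant $j$, replace each copy of $b_j$ by $b_i$, where $i<j$ is the nearest non-vacant index. If there is none, delete the copy.
> 4. List the elements as in Observation 1.

**Lemma 3.** *We have $\operatorname{vol}(Z(L))\le(h_{M+1}+5)L$. If $j$ is not vacant and $L\ge l_j$, then $Z(L)$ has at least $L/b_j$ elements that are at least $b_j$.*

*Proof.* Step 3 does not increase the volume, and it preserves the counts in the second statement. So we may consider $Z(L)$ before that step. It is empty for $L<1$. For $L\ge1$, let $J\le M$ be the largest index with $l_J\le L$.

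For $i<J$ we have $b_i\le L$, so $n_i(L)\ge L/b_i-L/b_{i+1}$. Since $L/b_{J+1}<1$, we also have $n_J(L)\ge L/b_J$. Summing over $i=j,\dots,J$ proves the second statement.

For the volume, $b_Jn_J(L)$ is at most $g_JL$ if $L<b_J$, and at most $3L$ otherwise. Both are at most $(g_J+1)L$. Every $g_i$ is at least 2, so $\sum_{i<J}b_i\le\sum_{i<J}l_{i+1}\le2L$. Thus
$$\operatorname{vol}(Z(L))\le L\Big(g_J+5+\sum_{i<J}\big(1-b_i/b_{i+1}\big)\Big). \tag{4}$$
Put $t_i=\ln(b_i/l_i)$, so that $0\le t_i\le\ln g_i\le g_i-1$. For $i<J$, using $e^x\ge1+x$ and $g_{i+1}\le g_i$,
$$\frac{b_i}{b_{i+1}}=\frac{e^{t_i-t_{i+1}}}{g_i}\ge\frac1{g_i}+\frac{t_i}{g_i}-\frac{t_{i+1}}{g_{i+1}} .$$
The sum in (4) is therefore at most
$$\sum_{i<J}(1-1/g_i)+t_J/g_J\le\sum_{i\le J}(1-1/g_i)=h_{M+1}-g_J,$$
where the last step is Property 1. ∎

**Theorem 5.** *If $\rho\le\Pi_M$ and $s>h_{M+1}+5$, then Cascade is 1-pending-task competitive for arbitrary costs in $[1,\rho]$, on any number of processors.*

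*Proof.* Let $\sigma=h_{M+1}+5$, and choose $\lambda\in(1,2]$ with $\lambda\sigma<s$. For a class $x\in G_j$, define
$$y^x(c)=\begin{cases}0&\text{if }c<l_j,\\ \min\{c/x,1\}&\text{if }c\ge l_j.\end{cases}$$
Let $Y$ consist of these weights and 0. Note that $y^z\le y^x$ whenever $z\ge x$.

We reduce $y^x$ to $B$ as follows. If $B$ meets $[l_j,x]$, keep $y^x$. Otherwise take $y^z$, where $z$ is the least element of $B$ above $x$, or take 0 if there is no such element. In these last two cases the values on $B$ do not change: they are 0 below $l_j$ and 1 from $z$ on.

Domination under 0 is trivial. Any other reduction is some $y^z$, with $z$ in a non-vacant group $G_i$ and $b_i\le z$. A multiset of volume at most $L$ has $y^z$-weight 0 if $L<l_i$, and at most $L/z$ in any case. For $L\ge l_i$, Lemma 3 gives at least $L/b_i$ elements of $P_B[\sigma L]$ that each weigh at least $b_i/z$. So $P_B$ $\sigma$-dominates under $y^z$, and we have a $\sigma$-scheme.

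For $x=\min K$, the weight $y^x$ is identically 1 on $K$. Theorem 4 with this weight completes the proof. ∎

## 6 Algorithm $m$-Block

With less speedup we use fewer groups, and within each one we match the offline schedule only in volume.

Split the intervals $[2^r,2^{r+1})$, for $0\le r\le\lfloor\log_2\rho\rfloor$, into at most $m$ *blocks*. Each block has at most $\lceil(\lfloor\log_2\rho\rfloor+1)/m\rceil$ consecutive intervals. Two classes in one block then differ by a factor of at most $2\rho^{1/m}$.

> **Algorithm $m$-Block:** Rounds with the plan obtained by Observation 1 from the following $Z(L)$.
> 1. For each interval $[2^r,2^{r+1})$ with $2^r\le L$, let $a$ be the largest element of $B$ in its block that is below $2^{r+1}$. If $a$ exists, include $\lceil2^{r+1}/a\rceil$ copies of it.
> 2. For each block that meets $B$, let $b$ be the largest element of $B$ in it. Include $\lfloor L/b\rfloor$ further copies of $b$.

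**Theorem 6.** *If $s>m+8$, then $m$-Block is $2\rho^{1/m}$-pending-task competitive for arbitrary costs in $[1,\rho]$, on any number of processors.*

*Proof.* In step 1, interval $r$ contributes volume at most $2^{r+2}$, for a total of at most $8L$. Step 2 contributes at most $mL$.

For a class $x$, let $y^x(c)=c$ if $c\ge x$ and $c$ is in the block of $x$, and let $y^x(c)=0$ otherwise. Let $Y$ consist of these weights and 0. Reduce $y^x$ to $y^z$, where $z\ge x$ is the least element of $B$ in that block, or to 0 if there is none.

For domination it suffices to show that $y^z(Z(L))\ge L$ when $L\ge z$. If $L$ lies in an interval of the block of $z$, that interval supplies copies of some $a\ge z$ with volume above $L$. If $L$ lies beyond the block, its last interval supplies a copy of $b$. Together with step 2, this gives weight at least $(\lfloor L/b\rfloor+1)b\ge L$. So we have an $(m+8)$-scheme.

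Choose $\lambda\in(1,2]$ with $\lambda(m+8)<s$, and apply Theorem 4 to $y^x$ for the least class $x$ of each block. In every block, the pending volume exceeds that of OFF by at most a constant. Converting volumes to numbers of tasks loses a factor of at most $2\rho^{1/m}$. ∎

## 7 Algorithm Ladder

For pending cost, we regard the tasks completed online as bins for the tasks completed offline. A multiset $X$ *fits into* a multiset $Z$ if $X$ can be split into parts, one for each element $a$ of $Z$, such that the part for $a$ has volume at most $a$. Parts may be empty.

Fix an integer $m\ge1$, and put
$$\phi=\frac{\pi}{2m+6},\qquad \sigma=4\cos^2\phi,\qquad x_j=(2\cos\phi)^j\,\frac{\cos((j+1)\phi)}{\cos\phi}\quad(-1\le j\le m+2).$$
These numbers satisfy $x_{j+1}=\sigma(x_j-x_{j-1})$ and $x_{j+1}\le2x_j$. They are positive, except that $x_{m+2}=0$. Hence
$$1=x_0<x_1<\dots<x_m=x_{m+1}=2\sin\phi\,(2\cos\phi)^m .$$
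Assume that $\rho\le x_m$. Define $F$ on $[1,\infty)$ by $F(x_j)=x_{j+1}$ for $0\le j\le m$, linear between these points and constant after $x_m$. Let $U(z)=\sigma z-F(z)$, so that $U(x_j)=\sigma x_{j-1}$ for $0\le j\le m$, and $U(1)=2$.

**Property 2.** Every slope of $U$ is at least 2. Indeed, the slope on $[x_j,x_{j+1}]$ is $x_{j+1}/(x_{j+1}-x_j)$ for $j<m$, and the slope after $x_m$ is $\sigma$.

**Property 3.** If $z\ge x_{m-1}$, then $F(z)=x_m\ge\rho$. If $1\le z\le x_{m-1}$, then $U(F(z))=\sigma z$, since the two sides agree at the points $x_j$ and are linear between them.

> **Algorithm Ladder:** Rounds with the plan $P_B=(a_1,a_2,\dots)$ below. Costs are measured in units of $\min B$.
>
> Set $z_0=1$. **For** $i=0,1,\dots$:
> 1. Let $a_{i+1}$ be the largest element of $B$ that is at most $F(z_i)$.
> 2. Define $z_{i+1}$ by $U(z_{i+1})=U(z_i)+a_{i+1}$.

Step 1 is always possible because $F\ge1$, and the $z_i$ increase to infinity.

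**Lemma 4.** *Every multiset over $B$ of volume at most $L$ fits into $P_B[\sigma L]$.*

*Proof.* The statement is invariant under scaling, so let $\min B=1$. We still have $B\subseteq[1,\rho]$. By construction,
$$U(z_{i+1})\le U(z_i)+F(z_i)=\sigma z_i. \tag{5}$$
We show by induction that every multiset over $B$ of volume less than $z_i$ fits into $\{a_1,\dots,a_i\}$. For $i=0$ such a multiset is empty.

Let $\operatorname{vol}(X)<z_{i+1}$. If $z_i\ge x_{m-1}$, then $a_{i+1}=\max B$. Otherwise (5) and Property 3 give $z_{i+1}\le F(z_i)$. In both cases every element of $X$ is at most $a_{i+1}$.

Put the elements of $X$ into the bin $a_{i+1}$ in nonincreasing order, stopping at the first that does not fit. Either all of $X$ is placed, or the bin holds more than $a_{i+1}/2$. In the second case, Property 2 shows that the rest has volume less than $z_{i+1}-a_{i+1}/2\le z_i$. It therefore fits into the earlier bins, which completes the induction.

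The lemma is trivial for $L<1$. Otherwise choose $i$ with $z_i\le L<z_{i+1}$. By (5), $a_1+\dots+a_{i+1}=U(z_{i+1})-2\le\sigma L$. So these bins all belong to $P_B[\sigma L]$. ∎

**Theorem 7.** *Let $m\ge1$ be an integer and $\phi=\pi/(2m+6)$. Suppose $\rho\le2\sin\phi\,(2\cos\phi)^m$ and $s>4\cos^2\phi$. On any number of processors, Ladder is 1-pending-cost competitive for every finite set of costs in $[1,\rho]$. For arbitrary costs in $[1,\rho]$ and any $\varepsilon>0$, it is $(1+\varepsilon)$-pending-cost competitive with a suitable $\lambda$. In both cases it is $\rho$-pending-task competitive.*

*Proof.* Let $Y$ be the set of weights $y$ such that $y(X)\le y(c)$ whenever $c\in K$ and $\operatorname{vol}(X)\le c$. It contains 0 and the weight $v(c)=c$. Reduce $y\in Y$ to $B$ by
$$y'(c)=\max\{y(X): X\text{ is a multiset over }B,\ \operatorname{vol}(X)\le c\}.$$
Then $y'\le y$, with equality on $B$.

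Given a multiset $X$ over $K$, replace each element by a multiset that attains its maximum. This gives a multiset $X'$ over $B$ with $\operatorname{vol}(X')\le\operatorname{vol}(X)$ and $y(X')=y'(X)$. It follows that $y'\in Y$. Also, if $\operatorname{vol}(X)\le L$, then $X'$ fits into $P_B[\sigma L]$ by Lemma 4. Applying the definition of $Y$ to each bin,
$$y'(X)=y(X')\le y(P_B[\sigma L])=y'(P_B[\sigma L]).$$
So we have a $\sigma$-scheme.

For a finite set of costs, Theorem 4 with $v(c)=c$ gives cost ratio 1. For arbitrary costs, choose $1<\lambda\le\min\{2,1+\varepsilon\}$ with $\lambda\sigma<s$. True pending cost lies between the pending volume and $\lambda$ times that volume, so the cost ratio is at most $\lambda$. The task ratio follows because nominal costs lie in $[1,\rho]$. ∎

## 8 Conclusions

With many task costs, the two efficiency measures need very different speedups. For every finite set of costs, some speedup below 4 matches the offline pending cost. Matching the number of pending tasks needs a speedup that grows with $\rho$, and we have determined it up to an additive constant.

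Three questions remain open. The first is to close the additive gap of 7 for $s_T(\rho)$. The second is to find the leading constant of $4-s_C(\rho)$, for which our bounds give $\pi^2$ and $4\pi^2$. The third is whether a speedup below 4 can give cost ratio exactly 1 for every $\rho$ when all costs in $[1,\rho]$ are allowed.

# APPENDIX

## A Omitted proofs from Section 3

**Proof of Theorem 2.** Let $g=\rho^{1/m}$. A ratio below 1 is impossible, since the adversary can inject tasks while every processor is down. This settles the case $g\le s$, so assume $g>s$.

Inject $\lfloor T/g^i\rfloor$ tasks of cost $g^i$ for each $0\le i\le m$, and keep the processor alive for time $T$. ALG completes total cost at most $mT$. So for some $i$ it completes at most $mT/(m+1)$ in tasks of cost $g^i$. At least $T/((m+1)g^i)-1$ of those tasks remain pending. OFF completes all of them in the same period.

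If $i\ge1$, add one life period of length $g^{i-1}$ for every cheaper task, and let OFF complete that task in it. Since $g>s$, ALG completes no task of cost $g^i$ in these periods. OFF is left with at most $\sum_{j>i}T/g^j\le T/(g^i(g-1))$ tasks. Letting $T\to\infty$ gives the bound. ∎

**Proof of Theorem 3.** Put $\sigma=4\cos^2\psi$. Choose an integer $N$ so large that $r=\rho^{1/N}$ satisfies $sr\le\sigma$. The costs are $r^0,\dots,r^N$.

*Claim.* After any restart, if no further adversarial event occurs, there is an $i\in\{0,\dots,N\}$ such that ALG completes no task of cost at least $r^i$ within time $r^i$.

Suppose not. Let $u_1<\dots<u_q=\rho$ be the successive record costs among the tasks completed after the restart. Put $S_j=u_1+\dots+u_j$ and $S_0=0$. The first record is completed by time 1, and record $j+1$ by time $ru_j$. Hence
$$S_1\le\sigma,\qquad S_{j+1}\le\sigma(S_j-S_{j-1})\quad(1\le j<q).$$
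Let $\beta_j=(2\cos\psi)^j\sin((j+1)\psi)/\sin\psi$. Then $\beta_{-1}=0$, $\beta_0=1$, $\beta_{j+1}=\sigma(\beta_j-\beta_{j-1})$, and
$$\beta_0<\dots<\beta_m=\beta_{m+1}=(2\cos\psi)^{m+1}.$$
For $1\le j\le\min\{q,m+2\}$ we have
$$S_j\le\sigma\beta_{j-1}\qquad\text{and}\qquad S_{j-1}/S_j\ge\beta_{j-2}/\beta_{j-1}.$$
This is clear for $j=1$, and the induction step follows from $S_{j+1}/S_j\le\sigma(1-\beta_{j-2}/\beta_{j-1})=\beta_j/\beta_{j-1}$.

At $j=m+2$ the second inequality would give $S_{m+1}\ge S_{m+2}$, which is impossible. So $q\le m+1$, and
$$\rho=S_q(1-S_{q-1}/S_q)\le\sigma(\beta_{q-1}-\beta_{q-2})=\beta_q\le(2\cos\psi)^{m+1}.$$
This contradicts the hypothesis and proves the claim.

The adversary first injects one task of each cost and then proceeds in phases. In each phase it restarts the processor, finds $i$ as in the claim, and crashes the processor after time $r^i$. OFF completes its task of cost $r^i$, and a new one is injected. Thus OFF never has more than $N+1$ pending tasks.

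Give cost $r^i$ the weight $W^i$, where $W=\lfloor s\rho\rfloor+1$. In a phase, ALG completes at most $W-1$ tasks, each of weight at most $W^{i-1}$, and it completes none if $i=0$. Its pending weight therefore grows by at least 1 per phase. So its number of pending tasks is unbounded. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 2.** The reports of one processor are at least $1/s$ apart. So at most $n(sH+1)$ tasks are removed during a round, and every class in $B$ keeps at least $3n^2+1$ pending tasks. The requested rank therefore exists.

An execution of a task of class $a$ lasts at most $2a/s$. During it, each other processor reports at most three tasks of that class. Later injections do not affect the rank of the task. So, for as long as the task is pending, its rank does not increase and falls by at most $3(n-1)$.

If processor $p$ chose the task in a planned round, its rank thus stays in $(3n(p-1)+1,\ 3np+1]$. If it was chosen in an unplanned round, its rank stays 1. These intervals are pairwise disjoint and exclude 1. Hence, while $p$ executes a pending task in a planned round, no other processor is executing that task, and none can report it first. ∎

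## C Estimates of the Thresholds

**Theorem 8.** *For every number of processors, if $\Pi_{M-1}\le\rho\le\Pi_M$, then*
$$h_M-1\le s_T(\rho)<h_M+6 .$$
*As $\rho\to\infty$, with $d$ the least integer such that $d!\ge\rho$,*
$$s_T(\rho)=d-\tfrac12\ln d+O(1)\sim\frac{\ln\rho}{\ln\ln\rho},$$
$$4-\frac{4\pi^2+o(1)}{\log_2^2\rho}\ \le\ s_C(\rho)\ \le\ 4-\frac{\pi^2-o(1)}{\log_2^2\rho}.$$

*Proof.* The first bounds follow from Theorem 1(a) applied to $M-1$, Theorem 5, and $h_{M+1}<h_M+1$. For $M=1$ the lower bound is trivial.

By (1), $h_u\ge(u+3)/2$ and $h_u=u+1-\sum_{i<u}1/h_i$. So $h_u=u-O(\log u)$, and hence $1/h_u=1/u+O(\log u/u^2)$. Substituting this back gives $h_u=u-\ln u+O(1)$. Summing logarithms,
$$\ln\Pi_M=\ln M!-\tfrac12\ln^2M+O(\ln M).$$
We also have $\ln\rho=\ln\Pi_M+O(\ln M)$ and $\ln\rho=\ln d!+O(\ln d)$. Therefore $d\sim M$, and
$$(M-d)(\ln M+O(1))=\ln M!-\ln d!=\tfrac12\ln^2M+O(\ln M).$$
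Thus $M=d+\frac12\ln d+O(1)$ and $h_M=d-\frac12\ln d+O(1)$. Stirling's formula gives $d\sim\ln\rho/\ln\ln\rho$.

For the lower bound on $s_C$, use Theorem 3 with $m=\lfloor\log_2\rho\rfloor-1$. Then $4\cos^2\psi=4-(4\pi^2+o(1))/m^2$.

For the upper bound, note that in Theorem 7 we have $(\cos\phi)^m\to1$. Hence $\log_2\big(2\sin\phi\,(2\cos\phi)^m\big)=m-O(\log m)$. An admissible $m$ therefore exists for every $\rho$, and the least one is $(1+o(1))\log_2\rho$. For that $m$, we have $4\cos^2\phi=4-(\pi^2-o(1))/m^2$. ∎
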